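# Consistency of structural query-by-committee on arbitrary classes, with the optimal exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dasgupta and Tosh showed that structural query-by-committee is consistent on finite classes under noisy partial corrections. Under the same assumptions on the expert, we give a variant that is consistent on an arbitrary class exactly when the target lies in the support of the prior. Its posterior concentrates exponentially fast, with an exponent that is minimax optimal up to an absolute constant. We also find the worst-case rate of the original algorithm, and show that the support condition does not make it consistent.

## 1 Introduction

We study *interactive structure learning* [1]. A learner looks for a target structure $g^*$, such as a classifier, clustering or hierarchy, by showing an expert small snapshots of candidate structures. The expert comments on one part of each snapshot. The expert chooses that part, may overlook errors, and may give the wrong answer.

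Dasgupta and Tosh [1] extended query-by-committee (QBC) [2, 3] to this setting. Their main theorem says that if the class is finite and the prior has $\pi(g^*)>0$, then the posterior satisfies $\pi_t(g^*)\to1$ almost surely. It gives no rate. The rates in their appendix need two more hypotheses: a lower bound on how informative the queries are, and an expert whose comments are at least as informative as the average part of a query.

In Section 3, we make small changes to the query rule and the posterior update. Suppose snapshots have at most $k$ parts, the noise margin is $\lambda$, and the expert points to an error in a faulty snapshot with probability at least $p$. In Section 4, we prove that for every class, prior, round $t$ and accuracy $\epsilon$,

$$
\mathbb E\,\pi_t(\mathrm{err}\ge\epsilon)\ \le\ \frac{1}{\sqrt{\pi(\mathrm{err}\le r)}}\exp\left(-\Omega\Big(\frac{p\lambda^2\,t}{k+1/\epsilon}\Big)\right),
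\qquad r=\Theta\Big(\frac{p\lambda}{k(k+1/\epsilon)}\Big).
$$

Thus neither finiteness nor prior mass on $g^*$ itself is needed, and in the setting of [1] convergence is exponential. For a finite class $\mathcal G$ and a perfect expert, $O((k+1/\epsilon)\ln(|\mathcal G|/\delta))$ rounds suffice. The bound of Dasgupta and Luby [4], who use random queries and allow no noise, has $k/\epsilon$ in place of $k+1/\epsilon$.

In Section 5, we show that the exponent is optimal in $k,\epsilon,p$ and $\lambda$ simultaneously. The total number of rounds is optimal up to a constant when $\ln^2(1/\epsilon)\lesssim k\le1/\epsilon$, and up to a factor $\ln(k+1/\epsilon)$ otherwise.

In Section 6, we return to the unmodified algorithm. We remove finiteness from its consistency theorem and find its worst-case rate, which is polynomial rather than logarithmic in $1/\pi(g^*)$. When $\pi(g^*)=0$, it can fail even without noise. Related work is discussed in Section 7.

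## 2 Interactive structure learning

### 2.1 Structures and snapshots

We use the framework of [1]. A structure $g\in\mathcal G$ is a function on atomic questions, or *atoms*. Each query $q\in\mathcal Q$ is a nonempty set $A(q)$ of at most $k$ atoms, and the *snapshot* $g(q)$ is the restriction of $g$ to $A(q)$. There is a prior $\pi$ on $\mathcal G$ and a distribution $\nu$ on $\mathcal Q$. Both spaces may be uncountable, and all sets below are assumed measurable. Write

$$\mathrm{err}(g)=\nu(\{q:g(q)\ne g^*(q)\}).$$

This is at least the expected fraction of wrong atoms in a snapshot. In the consistency theorem of [1], $\mathcal G$ and $\mathcal Q$ are finite and $\mathrm{err}(g)>0$ for all $g\neq g^*$.

### 2.2 Feedback

In round $t$, the learner picks $q_t\in\mathcal Q$ and $g_t\in\mathcal G$ and displays $g_t(q_t)$. The expert returns an atom $a_t\in A(q_t)$ and an answer $y_t$. Let $\mathcal F_t$ be the history through round $t$, and let $\mathcal H_t=\sigma(\mathcal F_{t-1},q_t,g_t)$. We make the two assumptions of [1], with $\lambda,p\in(0,1]$.

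**Assumption 1.** Given $\mathcal H_t$ and $a_t$, the probability of the answer $g^*(a_t)$ exceeds that of each other answer by at least $\lambda$.

**Assumption 2.** If $g_t(q_t)\ne g^*(q_t)$, then $\Pr(g_t(a_t)\ne g^*(a_t)\mid\mathcal H_t)\ge p$.

The expert is otherwise adversarial and may use the whole history.

## 3 A variant of structural QBC

The algorithm takes $\lambda$ and $p$ (lower bounds suffice), a step size $0<\beta\le\lambda/9$, and an integer $n\ge k$. It does not take $\epsilon$ or a horizon.

> Set $\pi_0=\pi$. For $t=1,2,\ldots$:
>
> - Draw $g_t\sim\pi_{t-1}$.
> - With probability $1/2$, try the following up to $n$ times: draw $q\sim\nu$ and $g,g'\sim\pi_{t-1}$, and if $g(q)\ne g'(q)$, set $q_t=q$ and stop trying.
> - If no query has been chosen, draw a fresh $q_t\sim\nu$.
> - Display $g_t(q_t)$ and receive $(a_t,y_t)$.
> - Set $d\pi_t(h)\propto e^{-\beta\ell_t(h)}\,d\pi_{t-1}(h)$, where
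> $$\ell_t(h)=\mathbf 1[h(a_t)\ne y_t]+\frac\lambda2\Big(p\,\mathbf 1[h(q_t)\ne g_t(q_t)]-\mathbf 1[h(a_t)\ne g_t(a_t)]\Big).$$

All draws are independent, and a round uses at most $2n+1$ posterior samples.

The algorithm of [1] uses only the first term of $\ell_t$. It runs the rejection sampler in every round, with no limit on the number of tries, and accepts $q$ with probability equal to the fraction of its atoms on which $g$ and $g'$ differ.

### 3.1 Learning from the absence of a correction

When the snapshot is right, the expert may confirm an atom on which all structures agree. The 0–1 loss learns nothing from this, but the *choice* of atom still carries evidence. If $h$ were the target and differed from the snapshot, the expert would point to a difference at least a $p$ fraction of the time. The second term of $\ell_t$ charges $h$ for any shortfall.

To make this precise, define

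$$D_t(h)=\mathbf 1[h(a_t)\ne g^*(a_t)],\qquad J_t(h)=\mathbf 1[\text{exactly one of }h(q_t),\,g^*(q_t)\text{ equals }g_t(q_t)].$$

Let $Z_t(h)=\ell_t(h)-\ell_t(g^*)$, and define the *exposure* of $h$ by

$$\xi_t(h)=\mathbb E\big[D_t(h)/p+J_t(h)\mid\mathcal F_{t-1}\big].$$

**Lemma 1.** *For every $h$, we have $|Z_t(h)|\le\frac32\mathbf 1[h(q_t)\ne g^*(q_t)]$ and*

$$\mathbb E\big[e^{-\beta Z_t(h)}\mid\mathcal F_{t-1}\big]\le1-\frac{\beta\lambda p}{4}\,\xi_t(h).$$

*Proof.* Condition on $\mathcal H_t$, drop $t$ and $h$ from the notation, and put $\rho=\mathbb ED$. Write $Z=M+S$, where $M=\mathbf 1[h(a_t)\ne y_t]-\mathbf 1[g^*(a_t)\ne y_t]$. By Assumption 1,

$$|M|\le D,\qquad \mathbb E[M\mid a_t]\ge\lambda D.\tag{1}$$

There are three cases.

- If $J=0$, the terms containing $p$ cancel and $|S|\le\lambda D/2$. Hence $\mathbb EZ\ge\lambda\rho/2$.
- If $g^*(q_t)=g_t(q_t)\ne h(q_t)$, then $S=\frac\lambda2(p-D)$. Hence $\mathbb EZ\ge\frac\lambda2(\rho+p)$.
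- If $h(q_t)=g_t(q_t)\ne g^*(q_t)$, then $S=\frac\lambda2(D-p)$, and $\rho\ge p$ by Assumption 2. Hence $\mathbb EZ\ge\lambda\rho\ge\frac\lambda2(\rho+p)$.

So $\mathbb EZ\ge\frac\lambda2(\rho+pJ)$ always. Also $|Z|\le3/2$ when $D=1$, and $|Z|\le pJ/2$ when $D=0$. This gives the first claim and $\mathbb EZ^2\le\frac94(\rho+pJ)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb Ee^{-\beta Z}\le1-\beta\Big(\frac\lambda2-\frac{9\beta}4\Big)(\rho+pJ)\le1-\frac{\beta\lambda}4(\rho+pJ).$$

Now average over $q_t$ and $g_t$. ∎

### 3.2 Informative queries

Fix a round and condition on $\mathcal F_{t-1}$. For independent $g,g'\sim\pi_{t-1}$, let

$$m(q)=\Pr(g(q)\ne g^*(q)),\qquad u(q)=\Pr(g(q)\ne g'(q)).$$

Then $2m(1-m)\le u\le2m$. Call $q$ *contested* if $m(q)>1/2$ and $u(q)>1/2$. For $h\sim\pi_{t-1}$ independent of the round, let

$$\gamma(q)=\mathbb E[D_t(h)/p+J_t(h)\mid q_t=q].$$

The expert's freedom of choice can cost a factor of $k$, but only on contested queries.

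**Lemma 2.** *For every query $q$:*

*(a) $\mathbb E[D_t(h)\mid q_t=q]\ge p\,m(q)^2/k$.*

*(b) $\gamma(q)\ge m(q)/k$. If $q$ is not contested, then $\gamma(q)\ge m(q)/2$.*

*Proof.* (a) Let $m_a$ be the posterior mass of structures that are wrong on atom $a$. Assign each structure that is wrong on $q$ to its wrong atom in $A(q)$ with the smallest $m_a$, breaking ties in a fixed order. Let $x_a$ be the mass assigned to $a$. Then $x_a\le m_a$ and $\sum_ax_a=m$. If $g_t$ is assigned to $a$, Assumption 2 gives $m_{a_t}\ge m_a$ with probability at least $p$. Therefore

$$\mathbb ED=\mathbb E\,m_{a_t}\ge p\sum_ax_am_a\ge p\sum_ax_a^2\ge pm^2/k.$$

(b) We have $J=1$ when $g_t$ is right on $q$ and $h$ is wrong, or when they share the same wrong snapshot. Thus

$$\mathbb EJ=m(1-m)+\big[1-u-(1-m)^2\big],$$

and the bracket is nonnegative. So $\gamma\ge m^2/k+m(1-m)\ge m/k$. If $m\le1/2$, then $\mathbb EJ\ge m/2$. If $m>1/2$ and $u\le1/2$, then $\mathbb EJ\ge1-u\ge m/2$. ∎

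The committee recovers the factor of $k$ by favoring contested queries. In every round, either the posterior as a whole is exposed or every inaccurate structure is. From now on, write

$$K=\max(k,1/\epsilon).$$

**Lemma 3.** *Given $\mathcal F_{t-1}$, the law of $q_t$ has density at most $3n/2$ with respect to $\nu$. Moreover, every $h$ with $\mathrm{err}(h)\ge\epsilon$ satisfies*

$$\int\xi_t\,d\pi_{t-1}+\xi_t(h)\ \ge\ \frac1{192K}.$$

*Proof.* With $U=\int u\,d\nu$, the density is

$$f(q)=\frac12+\frac12(1-U)^n+\frac{u(q)}2\sum_{i=0}^{n-1}(1-U)^i\ \le\ 1+\frac n2.$$

Note that $\int\xi_t\,d\pi_{t-1}=\int f\gamma\,d\nu$.

First suppose $U\ge1/(2k)$. Then $(1-U)^n\le e^{-1/2}\le2/3$, so $f\ge u/(6U)$. By Lemma 2, $\gamma\ge\min(u/4,1/(2k))$, which is at least $1/(16k)$ on the set $\{u\ge U/2\}$. The integral of $u$ over this set is at least $U/2$. Hence $\int f\gamma\,d\nu\ge1/(192k)$.

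Now suppose $U<1/(2k)$. Then $(1-U)^i\ge1/2$ for $i<k$, so $f\ge1/2+ku/4$. On uncontested queries $f\gamma\ge m/4$, and on contested ones $f\gamma\ge(k/8)(m/k)=m/8$. Writing $\bar m=\int m\,d\nu$, we get $\int f\gamma\,d\nu\ge\bar m/8$. Also, $J_t(h)=1$ whenever $h$ is wrong on $q_t$ and $g_t$ is right, so

$$\xi_t(h)\ge\frac12\int\mathbf 1[h(q)\ne g^*(q)]\,(1-m(q))\,d\nu(q)\ge\frac12\max(\epsilon-\bar m,0).$$

The two bounds sum to at least $\epsilon/8$. ∎

## 4 Consistency

### 4.1 Consistency under 0–1 loss

The first term in Lemma 3 shrinks the total weight of all structures relative to $g^*$, and the second shrinks the weight of the inaccurate ones. So the product of these two weights shrinks in expectation in every round. The density bound keeps accurate structures from losing weight too quickly.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and let $c=10^{-4}$. For any $\mathcal G,\mathcal Q,\pi,\nu$, any $\epsilon\in(0,1]$ and any $t\ge0$,*

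$$\mathbb E\,\pi_t(\mathrm{err}\ge\epsilon)\ \le\ \frac{\exp(-c\beta\lambda p\,t/K)}{\sqrt{\pi(\mathrm{err}\le r)}},\qquad\text{where }r=\frac{c\lambda p}{nK}.$$

*Proof.* Let $\mathcal B=\{\mathrm{err}\ge\epsilon\}$ and $\mathcal N=\{\mathrm{err}\le r\}$. We may assume both have positive prior mass. Put $w_t(h)=\exp(-\beta\sum_{i\le t}Z_i(h))$, so that $d\pi_t\propto w_t\,d\pi$. Define

$$W_t=\int w_t\,d\pi,\qquad Y_t=\int_{\mathcal B}w_t\,d\pi,\qquad V_t=\frac1{\pi(\mathcal N)}\int_{\mathcal N}\frac{d\pi}{w_t}.$$

Set $\kappa=\beta\lambda p/4$ and $\theta=\kappa/(192K)$. By Lemma 1,

$$\mathbb E[W_t\mid\mathcal F_{t-1}]\le W_{t-1}e^{-\kappa\int\xi_t\,d\pi_{t-1}},\qquad \mathbb E[Y_t\mid\mathcal F_{t-1}]\le Y_{t-1}e^{-\kappa\inf_{\mathcal B}\xi_t}.$$

By Lemma 3, the product of the right-hand sides is at most $e^{-\theta}W_{t-1}Y_{t-1}$.

Lemma 1 also gives $e^{\beta Z_t(h)}\le1+2\beta\,\mathbf 1[h(q_t)\ne g^*(q_t)]$, because $3\beta/2\le1/6$. For $h\in\mathcal N$, this indicator has conditional mean at most $3nr/2$. Hence

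$$\mathbb E[V_t\mid\mathcal F_{t-1}]\le(1+3\beta nr)V_{t-1}\le e^{\theta/4}V_{t-1}.$$

Let $\Phi_t=W_t^{1/4}Y_t^{1/4}V_t^{1/2}$. Hölder's inequality yields

$$\mathbb E[\Phi_t\mid\mathcal F_{t-1}]\le e^{-\theta/4+\theta/8}\,\Phi_{t-1}.$$

Since $\Phi_0\le1$, we have $\mathbb E\Phi_t\le e^{-\theta t/8}$. Finally, Jensen's inequality gives $W_t\ge\pi(\mathcal N)/V_t$, so

$$\pi_t(\mathcal B)\le\Big(\frac{Y_t}{W_t}\Big)^{1/4}=\frac{W_t^{1/4}Y_t^{1/4}}{W_t^{1/2}}\le\frac{\Phi_t}{\sqrt{\pi(\mathcal N)}}.$$

The theorem follows because $\theta/8\ge c\beta\lambda p/K$. ∎

**Corollary 5.** *Under Assumptions 1 and 2:*

*(a) $\pi_t(\mathrm{err}\ge\epsilon)\to0$ almost surely for every $\epsilon>0$ if and only if $\pi(\mathrm{err}\le r)>0$ for every $r>0$.*

*(b) If $\pi(g^*)>0$ and every other structure has error at least $\epsilon_*>0$, as in the setting of [1], then*

$$\mathbb E[1-\pi_t(g^*)]\le\pi(g^*)^{-1/2}\exp\big(-c\beta\lambda p\,t/\max(k,1/\epsilon_*)\big).$$

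*(c) With $\beta=\lambda/9$ and $r$ as in Theorem 4, a draw from $\pi_t$ has error below $\epsilon$ with probability at least $1-\delta$ at any time $t\ge T$, where*

$$T=O\left(\frac{k+1/\epsilon}{p\lambda^2}\,\ln\frac1{\delta\,\pi(\mathrm{err}\le r)}\right).$$

*Proof.* The bound of Theorem 4 is summable in $t$, which gives the "if" part of (a). The converse holds because $\pi_t$ is absolutely continuous with respect to $\pi$. Parts (b) and (c) follow by substitution. ∎

For example, take homogeneous linear separators in $\mathbb R^d$ with a standard Gaussian prior. Let each query consist of $k$ points, each marginally uniform on the sphere. Here $\pi(g^*)=0$. Unit normals within distance $r/k$ of the target's have error at most $r$, and by the standard covering bound they have mass at least $(r/3k)^d$. With $n=k$, the number of rounds is

$$O\Big(\frac{K}{p\lambda^2}\Big(d\ln\frac{2K}{p\lambda}+\ln\frac1\delta\Big)\Big).$$

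### 4.2 Consistency under general losses

The second consistency theorem of [1] concerns a Lipschitz loss $\ell(z,y)\in[0,B]$. It assumes that the expected loss of a prediction $z$ on atom $a$ exceeds that of $g^*(a)$ by at least $\lambda'\|z-g^*(a)\|^2$.

Suppose $\|g(a)-g^*(a)\|\ge\Delta>0$ whenever $g(a)\ne g^*(a)$, which is automatic in the finite setting of [1]. Replace the first term of $\ell_t(h)$ by $\ell(h(a_t),y_t)/B$. Then (1) holds with $\lambda=\min(1,\lambda'\Delta^2/B)$. We used the 0–1 loss and Assumption 1 only through (1), so Theorem 4 and Corollary 5 hold with this $\lambda$. The Lipschitz condition is not needed.

## 5 Lower bounds

We now allow any learner that follows the protocol of Section 2.2, so its displayed snapshots come from $\mathcal G$. It may know everything except the target and the expert's strategy, and its final output need not lie in $\mathcal G$.

**Theorem 6.** *There are absolute constants $c_1,C_1,\epsilon_1>0$ with the following property. Let $k\ge2$, $\epsilon\le\epsilon_1$, $\lambda,p\le1/4$, $\delta\le1/8$ and $L\ge2\ln K$. Suppose that on every problem with $\ln|\mathcal G|\le L$ satisfying Assumptions 1 and 2, a learner reaches error below $\epsilon$ in $T$ rounds with probability at least $1-\delta$. Then $Tp\lambda^2/c_1$ is at least each of the following:*

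*(a) $K\ln(1/\delta)$;*

*(b) $KL/\ln K$;*

*(c) $L/\epsilon$, if $k\ge C_1\ln^2(1/\epsilon)$;*

*(d) $kL/(\epsilon\ln k)$, if $k\ge11$ and the queries are i.i.d. from $\nu$.*

The proof is in the appendix. With a uniform prior, Corollary 5 gives $Tp\lambda^2=O(K(L+\ln(1/\delta)))$. By (a), the exponent of Theorem 4 with $\beta=\lambda/9$ is optimal. By (a) and (c), the entire bound is optimal when $C_1\ln^2(1/\epsilon)\le k\le1/\epsilon$. Outside this range, (b) leaves a gap of at most $\ln K$ in the term containing $L$. By (d), the additive dependence on $k$ and $1/\epsilon$ cannot be had with random queries.

## 6 The original algorithm

This section concerns the unmodified 0–1 loss algorithm of [1], described at the start of Section 3. It does not need to know $p$. If its sampler never halts, we regard the posterior as fixed from then on. Let

$$e_t=\int\mathrm{err}\,d\pi_t,\qquad T_\epsilon=|\{t\ge0:e_t\ge\epsilon\}|.$$

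### 6.1 Rate of convergence

**Theorem 7.** *Suppose Assumptions 1 and 2 hold, $\beta\le\lambda/2$, and $\pi(g^*)=1/N>0$. For arbitrary $\mathcal G$ and $\mathcal Q$, the original algorithm has $\pi_t(\mathrm{err}=0)\to1$ almost surely, and*

$$\mathbb E\,T_\epsilon\le\frac{2k}{\beta\lambda p}\left(\frac{16k^2}{\epsilon^2}\ln N+\frac32\Big(\frac{16kN}\epsilon\Big)^{2/3}\right).$$

*Proof.* Let $\bar u(q)$ be the probability that a candidate $q$ is accepted, and let $\bar U=\int\bar u\,d\nu$. Since $u/k\le\bar u\le u$, we have $2m(1-m)/k\le\bar u\le2m$. Put $R_t=1/\pi_t(g^*)$, and note that $1-m\ge1/R_{t-1}$. If $\bar U=0$, then $e_{t-1}=0$ and nothing changes afterwards.

Otherwise $q_t$ has density $\bar u/\bar U$. By (1), $\mathbb E[e^{-\beta M}\mid\mathcal H_t,a_t]\le1-\beta\lambda D/2$. Lemma 2(a) does not depend on the query rule or the update, so

$$\mathbb E[R_t\mid\mathcal F_{t-1}]\le\Big(1-\frac{\beta\lambda p}{2k}P\Big)R_{t-1},\qquad P=\frac1{\bar U}\int\bar u\,m^2\,d\nu.$$

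By Jensen's inequality, $P\ge\int\bar u^3\,d\nu/(4\bar U)\ge\bar U^2/4$. If $e_{t-1}=\int m\,d\nu\ge\epsilon$, one of two cases occurs.

- $\int_{m\le1/2}m\,d\nu\ge\epsilon/2$. Then $\bar U\ge\epsilon/(2k)$, so $P\ge\epsilon^2/(16k^2)$.
- $\nu(m>1/2)\ge\epsilon/2$. On this set $\bar u\ge1/(kR_{t-1})$, so $P\ge\epsilon/(8kR_{t-1}\bar U)$. Squaring and multiplying by $P\ge\bar U^2/4$ gives $P^3\ge(\epsilon/(16kR_{t-1}))^2$.

Define

$$\Psi(R)=\frac{16k^2}{\epsilon^2}\ln R+\frac32\Big(\frac{16kR}\epsilon\Big)^{2/3}.$$

This function is nonnegative, increasing and concave on $[1,\infty)$. In both cases $PR_{t-1}\Psi'(R_{t-1})\ge1$. By concavity,

$$\mathbb E[\Psi(R_t)\mid\mathcal F_{t-1}]\le\Psi(R_{t-1})-\frac{\beta\lambda p}{2k}\mathbf 1[e_{t-1}\ge\epsilon].$$

Summing proves the bound. In particular, $e_t\to0$ almost surely.

Now define $w_t,W_t,Y_t$ as in Theorem 4, with $M$ in place of $Z$. By (1) and $2\beta\le\lambda$, both $w_t(h)$ and $w_t(h)^2$ are supermartingales. So $W_t$ is almost surely bounded, $Y_t\le W_te_t/\epsilon\to0$, and $\mathbb EY_t^2\le1$. Therefore $\mathbb EY_t\to0$.

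The nonnegative supermartingale $X_t=\int_{\mathrm{err}>0}w_t\,d\pi$ thus has $\limsup_t\mathbb EX_t\le\pi(0<\mathrm{err}<\epsilon)$ for every $\epsilon>0$. It follows that $X_t\to0$ almost surely, and $\pi_t(\mathrm{err}>0)\le NX_t$. ∎

Both terms are necessary. The proof of the next theorem is in the appendix.

**Theorem 8.** *Let $N\ge3$, $\epsilon\le1/8$ and $\beta>0$. There are two finite problems with $k=2$, $\lambda=p=1$ and $\pi(g^*)=1/N$ on which the original algorithm has, respectively,*

$$\mathbb E\,T_\epsilon\ge\frac{\ln(N-1)}{128\,\epsilon^2}\qquad\text{and}\qquad\mathbb E\,T_\epsilon\ge\frac{(N/\epsilon)^{2/3}}{512}.$$

So for fixed $k\ge2$, $\lambda$, $p$ and $\beta\le\lambda/2$, the worst case of the original algorithm is

$$\Theta\big(\epsilon^{-2}\ln N+(N/\epsilon)^{2/3}\big).$$

For the variant, $e_t\ge\epsilon$ implies $\pi_t(\mathrm{err}\ge\epsilon/2)\ge\epsilon/2$. Theorem 4 and Markov's inequality then give $\mathbb E\,T_\epsilon=O(\epsilon^{-1}\ln(N/\epsilon))$.

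### 6.2 Inconsistency

Corollary 5(a) is false for the original algorithm, and for classical QBC ($k=1$, $\beta=\infty$).

**Theorem 9.** *For every $\beta\in(0,\infty]$ and $\delta\in(0,1)$, there is a countable noiseless problem with $k=1$ in which $\pi(\mathrm{err}\le r)>0$ for all $r>0$, and yet, with probability at least $1-\delta$, the original algorithm has $\pi_t(\mathrm{err}\ge1/2)\ge1-\delta$ for all $t$.*

*Proof.* Let $\mathcal Q=\{0,1,2,\ldots\}$ with $\nu(j)=2^{-j-1}$. Identify a binary structure with the set on which it is $1$, and let $g^*=\emptyset$. Put $\alpha=\delta(1-e^{-\beta})/9$. Before normalization, the prior gives weight $1$ to $\{0\}$ and, for each $j\ge1$, weight $2^{-j}$ to $\{0,j\}$ and weight $\alpha8^{-j}$ to $\{j,j+1\}$. The errors of the sets $\{j,j+1\}$ tend to zero, so the support condition holds.

Consider a round before which query $0$ has never been asked. If $j$ has been asked $i$ times, let $x_j=e^{-\beta i}$, with $x_j=1$ when $i=0$. The sets containing $0$ have total weight in $[1,2]$. The others have total weight

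$$s=\alpha\sum_{j\ge1}8^{-j}x_jx_{j+1}\le\frac{9\alpha}2\sum_{j\ge1}8^{-j}x_j^2.$$

The probability $P_j$ of asking $j$ is proportional to the product of $\nu(j)$, the weight of sets containing $j$, and the weight of sets missing $j$. This product is at most $s$ for $j=0$, and at least $4^{-j}x_j/2$ for $j\ge1$. Therefore

$$P_0\le9\alpha\sum_{j\ge1}2^{-j}x_jP_j.$$

Along any run, the sum of $x_j$ over the rounds in which $j$ is asked is at most $1/(1-e^{-\beta})$. Summing over rounds and taking expectations, query $0$ is ever asked with probability at most $9\alpha/(1-e^{-\beta})=\delta$. If it is never asked, the sets containing $0$ keep posterior mass at least $1-s\ge1-\delta$. Each of them has error at least $1/2$. ∎

## 7 Related work

**Interactive structure learning.** The model, both assumptions and the basic algorithm are due to Dasgupta and Tosh [1]. Their analysis through $1/\pi_t(g^*)$, which Theorem 7 refines, is close to Nowak's [5]. Tosh and Hsu [6] prove consistency of a diameter-based algorithm for finite classes. They also give rates under an average splitting condition, including for infinite classes with a randomly drawn target. Price and Zhou [7] give a competitive algorithm for agnostic binary classification, using a two-term potential similar in spirit to our product $W_tY_t$. In [5, 6, 7] the learner chooses the atom that is answered. Mixing in random queries is a known remedy for sampling bias; see [8].

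**Corrections and counterexamples.** Dasgupta and Luby [9, Theorem 2 and the discussion following it] is not needed here beyond the bound quoted in the introduction from [4]. Their lower bounds concern particular consistent learners. Our tall layout in the appendix adapts their block construction and Angluin's singletons [9] so that it applies to every learner. Braverman et al. [10] obtain tight bounds for equivalence queries by restricting how counterexamples are chosen, which we do not do.

**Posterior consistency.** The support condition, and the separate treatment of the posterior's numerator and denominator, go back to Schwartz [11]. Zhang [12] gives prior-mass bounds for Gibbs posteriors with i.i.d. data. Theorem 4 is a result of this kind for data selected jointly by the learner and an adversary.

Three questions remain open: whether the last logarithmic gap in Theorem 6 can be closed, whether Theorem 4 can be matched without a known lower bound on $p$, and how to treat continuous predictions with no separation $\Delta$.

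## A Deferred proofs

### A.1 Proof of Theorem 6

We reduce to a search game with $d$ blocks of $b\ge10$ positions. Independently in each block, a uniformly random position is *special* and carries a uniformly random pattern $v$ from a finite set $\mathcal C$. Probing a position returns an independent sample, from $P_v$ if it is special and from $P_0$ otherwise. After a bounded number of probes, the player names one position in each block.

**Lemma 10.** *Let $s\ge0$ be an integer such that $P_0^{\otimes s}$ and $|\mathcal C|^{-1}\sum_vP_v^{\otimes s}$ are within total variation distance $1/10$. If the expected number of probes is at most $db(s+1)/100$, then the probability of being right in at least half the blocks is at most $0.8$.*

*Proof.* Fix a block and condition on the contents of the others. Stop the player before it exceeds $\tau=b(s+1)/10$ probes in this block. Let $E_i$ be the event that the stopped player names position $i$ or probes it at least $s+1$ times. At most $1+b/10$ of these events occur together.

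The event $E_i$ depends on position $i$ only through its first $s$ samples. So its probability when $i$ is special exceeds its probability when no position is special by at most $1/10$. Averaging over $i$, the stopped player is right with probability at most $1/b+1/10+1/10\le0.3$.

By Markov's inequality, the probability of being stopped, averaged over blocks, is at most $0.1$. The expected fraction of correct blocks is therefore at most $0.4$. Apply Markov's inequality again. ∎

We realize the game in three ways. Answers are $\pm1$. Every query contains a *dummy* atom, on which all structures agree and which the expert answers correctly. The other atoms are *real*. The class consists of all choices of special positions and patterns.

- **Wide layout.** Take $b=\lfloor1/(2\epsilon)\rfloor$. Each position is a query of mass $1/(db)$ with one real atom, whose value is $-1$ exactly when the position is special. With probability $p$ the expert picks this atom and answers with mean $\lambda g^*(a)$. Otherwise it picks the dummy.

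- **Tall layout.** Take $b=k-1$. Each block is a query of mass $4\epsilon/d$ with one real atom per position, whose value is $-1$ exactly at the special position. A query containing only the dummy has the remaining mass. On a block query, with probability $p$ the expert picks the real atom where the *displayed* snapshot is $-1$, and answers with mean $\lambda g^*(a)$. Otherwise it picks the dummy.

- **Coded layout.** This is the wide layout with $k-1$ real atoms per query. They are all $+1$ at an ordinary position, and equal to $v\in\mathcal C\subseteq\{\pm1\}^{k-1}$ at a special one. With probability $4p$ the expert picks a uniformly random real atom and answers with mean $\lambda+2\lambda g^*(a)$. Otherwise it picks the dummy. We will choose $\mathcal C$ so that its members and the all-ones vector are at pairwise Hamming distance at least $(k-1)/4$.

Each layout satisfies Assumptions 1 and 2, and each round is at most one probe. If the output has error below $\epsilon$, the member of $\mathcal G$ that disagrees with it least under $\nu$ has error below $2\epsilon$. Each misplaced special position contributes error at least $4\epsilon/d$, so this member is right in more than half the blocks. Since $1-\delta>0.8$, the learner must exceed the probe budget of Lemma 10.

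For (a) and (b), use the tall layout if $k\ge1/\epsilon$, and the wide one otherwise. Then $K/4\le b\le K$. There is a single pattern $v$, and

$$\mathrm{KL}(P_0\|P_v)=p\lambda\ln\frac{1+\lambda}{1-\lambda}\le3p\lambda^2.$$

**Part (a).** Take $d=1$, and run the learner with no special position. Some position $i$ is probed at most $3T/b$ times in expectation and is named with probability at most $1/2$. By the chain rule, the divergence from this run to the run in which $i$ is special is at most $9p\lambda^2T/b$. In the second run, $i$ is named with probability at least $1-\delta$. Data processing gives

$$\frac{9p\lambda^2T}b\ge\frac12\ln\frac1\delta-\ln2\ge\frac16\ln\frac1\delta.$$

**Parts (b) and (d).** By Pinsker's inequality, Lemma 10 applies with $s=\lfloor1/(150p\lambda^2)\rfloor$. With $d=\lfloor L/\ln b\rfloor$, the expected number of probes must be $\Omega(bL/(p\lambda^2\ln b))$. This proves (b). For (d), use the tall layout, in which i.i.d. queries give at most $4\epsilon T$ probes in expectation.

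**Part (c).** We use the coded layout and the second-moment method for mixtures [13]. On a real atom $a$ with answer $y$, the likelihood ratio of $P_v$ to $P_0$ is $1+2\lambda v_ay/(1+\lambda y)$. Hence

$$\mathbb E_{P_0}\Big[\frac{dP_v}{dP_0}\frac{dP_{v'}}{dP_0}\Big]=1+\zeta\,\frac{\langle v,v'\rangle}{k-1},\qquad\zeta=\frac{16p\lambda^2}{1-\lambda^2}.$$

Let $s=\lfloor\ln b/(2\zeta)\rfloor$, and let $\mathcal C$ consist of $b$ independent uniform sign vectors. The $\chi^2$-divergence of the mixture in Lemma 10 from $P_0^{\otimes s}$ is

$$\frac1{b^2}\sum_{v,v'\in\mathcal C}\Big(1+\zeta\frac{\langle v,v'\rangle}{k-1}\Big)^s-1.$$

Choose $C_1$ so that $k-1\ge100\ln^2b$. Separating the diagonal terms, the expectation of this divergence over $\mathcal C$ is at most

$$\frac{e^{s\zeta}}b+\exp\Big(\frac{s^2\zeta^2}{2(k-1)}\Big)-1\le b^{-1/2}+e^{1/800}-1.$$

For small $\epsilon_1$ this is below $0.005$, so the divergence is at most $0.01$ with probability greater than $1/2$. By Hoeffding's inequality, the distance requirement fails with probability at most $(b+1)^2e^{-(k-1)/8}<1/2$. Fix a set $\mathcal C$ with both properties. The total variation distance is then at most $0.05$.

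Take $d=\lfloor L/(2\ln b)\rfloor$, so that $|\mathcal G|=b^{2d}\le e^L$. Lemma 10 gives

$$T\ge\frac{db(s+1)}{100}=\Omega\Big(\frac L{\epsilon\,p\lambda^2}\Big).\qquad∎$$

### A.2 Proof of Theorem 8

We choose $\alpha\le1/2$, $\omega$ and an integer $T$ below. There are queries $0,1,\ldots,b$ with $b=2T+2$, each containing a dummy atom and one real atom with values in $\{0,1\}$. Query $0$ has mass $\omega$, and the others share the rest equally.

The target is $0$ on every real atom and has prior mass $1/N$. The remaining mass goes to a *cloud* of structures that equal $1$ on query $0$ and are independent Bernoulli$(\alpha)$ on the others. The expert is noiseless. It corrects the real atom when the snapshot is wrong, and otherwise confirms the dummy.

Until query $0$ is asked, the posterior within the cloud is a product measure. Its coordinates $1,\ldots,b$ have means at most $\alpha$, and through round $T$ at least half of them have mean exactly $\alpha$. So each round corrects one of these coordinates with probability at most $\alpha$. After $j$ corrections, the odds of the cloud against $g^*$ are at least $(N-1)(1-\alpha)^j$.

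**First bound.** Take $\omega=0$, $\alpha=4\epsilon$ and $T=\lfloor\ln(N-1)/(4\alpha^2)\rfloor$. With probability at least $1/2$, there are at most $2\alpha T$ corrections in $T$ rounds. The odds then stay at least $(N-1)e^{-4\alpha^2T}\ge1$, so $e_t\ge\alpha/4=\epsilon$ for all $t\le T$. Thus $\mathbb E\,T_\epsilon\ge(T+1)/2$.

**Second bound.** Take $\omega=2\epsilon$, $\alpha=(\epsilon/N)^{1/3}$ and $T=\lfloor1/(256\alpha^2)\rfloor$. Suppose that by time $t\le T$, query $0$ has not been asked and there have been at most $1/(2\alpha)$ corrections. The odds are then at least $(N-1)/2$. So $\pi_t(g^*)\le\min(2/N,1/2)$ and $e_t\ge\epsilon$.

Here $\bar u=m(1-m)$. This is at most $2/N$ on query $0$, and at least $\alpha/4$ on queries of total mass at least $1/4$. The next query is therefore $0$ with probability at most

$$\frac{2\epsilon\cdot2/N}{\alpha/16}=64\alpha^2.$$

By a union bound and Markov's inequality, the supposition fails within $T$ rounds with probability at most $64\alpha^2T+2\alpha^2T<1/2$. Again $\mathbb E\,T_\epsilon\ge(T+1)/2$. ∎
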